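\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\hR}{\widehat{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{How well can one network capture\\ the mean resistance of a sample of networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To average networks with the resistance distance, one averages their effective resistance matrices and then looks for a network that has the averaged resistances. Such a network need not exist. We ask how large a multiplicative error is unavoidable when any weighted network may serve as the mean.

For networks on $n$ vertices the answer is $\sqrt n$, up to logarithmic factors. There are two paths whose mean resistance cannot be reproduced by any network with distortion below $c\sqrt n/\log^2 n$. Conversely, the mean resistance of every sample of connected simple networks can be reproduced with distortion $C\sqrt n\log^8 n$. The upper bound holds for every metric of polynomial aspect ratio. The average of two networks can therefore be almost as far from a network as any such metric.

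Random data show the same obstruction, at a rate set by the sample size: for a fixed number $N\ge2$ of independent random paths, the least distortion is $n^{1/N+o(1)}$.

\medskip
\noindent Keywords: Fr\'echet mean; effective resistance; metric embedding; Gaussian free field
\end{abstract}

\section{Introduction}

Statistical methods for network-valued data need a notion of average. The usual choice is the Fr\'echet mean, the network whose mean squared distance to the data is smallest. What this network retains from the data depends on the distance. Meyer \cite{meyer24} compares two distances on a two-community stochastic block model and recommends the resistance distance of \cite{monnig}, which compares matrices of effective resistances.

That analysis begins by identifying the resistance matrix of the mean network with the average $\hR$ of the resistance matrices of the sample \cite[Lemma~5]{meyer24}. The identification requires $\hR$ to be the resistance matrix of some network, and the set of resistance matrices is not convex. In the block model, $\hR$ is found to be close to the resistance of the expected adjacency matrix. For other data the following question remains: \emph{is there always a network whose effective resistances agree with $\hR$ to within a moderate factor?}

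We determine the worst possible factor up to logarithms. It is $\sqrt n$, and it is already needed for a sample of two paths. The lower bound applies to every network, and so to the Fr\'echet mean for any distance. The reason is topological. A resistance metric is one-dimensional at every scale, up to a factor $\log^2n$, whereas the average of two resistance metrics can be a square.

\subsection{Relation to existing work}

We know of no earlier estimate of the order of this distortion, for averages of resistances or for general metrics. Three lines of work are close to ours.

\medskip\noindent{\bfseries Mean networks.}
Since \cite{meyer24}, Meyer has constructed barycentres from Laplacian spectra \cite{meyer25}, and Feng, Tang and Hu have characterized the Fr\'echet means of Erd\H{o}s--R\'enyi graphs for another distance \cite{feng}. Our samples are atypical for these models, and we make no claim about the block model of \cite{meyer24}.

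\medskip\noindent{\bfseries Networks with prescribed resistances.}
Fiedler \cite{fiedler} and Weihrauch \cite{weihrauch} characterize the metrics that are exactly resistance metrics. Weihrauch observes that the shortest path metric of the four-cycle is not one. Hoskins, Musco, Musco and Tsourakakis fit a network to target resistances by least squares and by a convex relaxation \cite{hoskins}, and Qiu, Liu, Noldus and Van Mieghem give a heuristic for the same task \cite{qiu}. The general multiplicative guarantee known to us is the factor $n-1$ given by a minimum spanning tree. For trees this order cannot be improved \cite{rabinovich}. Alev, Anari, Lau and Oveis Gharan \cite{alev} partition a network into clusters of small resistance diameter by cutting a small fraction of the edges. Our lower bound needs a different decomposition, with two colours and no exceptional pairs.

\medskip\noindent{\bfseries Origins of the tools.}
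The lower bound combines the Hex theorem \cite{gale} with an exploration of the Gaussian free field. Explorations in which a conditional mean is a martingale, with resistance as its clock, come from the work of Schramm and Sheffield \cite{schramm} and of Lupu and Werner \cite{lupu}. The upper bound uses the Kiefer--Wolfowitz equivalence theorem \cite{kiefer}, the random partitions of \cite{ckr,frt}, and projection from a random centre, as used by Federer and Fleming \cite{federer} and by Hardt and Lin \cite{hardt}. The sequence of graphs that we build is modelled on the spaces of Laakso \cite{laakso} and of Cheeger and Kleiner \cite{cheeger}.

\subsection{Content of the paper: our main contributions}

\noindent{\bfseries The sample consists of two paths.}
Every network distorts the mean resistance of two suitable paths by at least $c\sqrt n/\log^2n$ (Theorem~\ref{thm:lower}). The same holds for two networks whose communities cross.

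\medskip\noindent{\bfseries The sample is arbitrary.}
Distortion $C\sqrt n\log^8n$ is always achievable, whatever the sample size (Theorem~\ref{thm:upper}). This follows from a theorem on embedding general metrics into resistance metrics.

\medskip\noindent{\bfseries The sample consists of random paths.}
For $N\ge2$ independent uniform paths, the least distortion is $n^{1/N}$ up to logarithmic factors (Theorem~\ref{thm:random}).

\subsection{Outline of the paper}

Section~\ref{sec:model} fixes the notation and defines the distortion. Section~\ref{sec:results} states and proves the three theorems, and Section~\ref{sec:discussion} discusses them. The proofs of the two longest lemmata are postponed to Section~\ref{sec:proofs}.

\section{Network ensemble and distances}\label{sec:model}

\subsection{The network ensemble}

A \emph{network} on $[n]=\{1,\dots,n\}$, $n\ge2$, is a family of conductances $w_{xy}=w_{yx}\ge0$ whose support is a connected graph. It is \emph{simple} if every conductance is $0$ or $1$. A \emph{path} on $[n]$ is the simple network that joins consecutive vertices in some ordering of $[n]$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

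\subsection{The effective resistance}

The energy of a function $f$ on the vertices, and the effective resistance, are
\begin{equation}\label{eq:dirichlet}
\cE_w(f)=\sum_{x<y}w_{xy}\big(f(x)-f(y)\big)^2,
\qquad
R_{xy}=\max_{f\text{ nonconstant}}\frac{(f(x)-f(y))^2}{\cE_w(f)}.
\end{equation}
We use the following classical facts \cite{lyons}.
\begin{itemize}
\item[(R1)] $R$ is a metric, and it does not increase when edges are added. If each edge has length $1/w_{xy}$, then $R$ is at most the shortest path distance, with equality on a tree.
\item[(R2)] Foster's identity holds: $\sum_{x<y}w_{xy}R_{xy}=n-1$.
\item[(R3)] The restriction of $R$ to a subset of the vertices is the resistance of a network on that subset (the star--mesh transform).
\end{itemize}
In a simple network, $1/n\le R_{xy}\le n$ for $x\ne y$. The lower bound follows by taking the indicator of $x$ in \eqref{eq:dirichlet}.

\subsection{The distortion}

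\begin{definition}
Let $\rho$ be a metric on $[n]$. Its \emph{resistance distortion} $D(\rho)$ is the infimum of the numbers $D$ for which some network on $[n]$ satisfies
\[
\rho_{xy}/D\le R_{xy}\le\rho_{xy}\qquad\text{for all }x,y.
\]
The \emph{aspect ratio} of $\rho$ is $\Phi=\max_{x\neq y}\rho_{xy}/\min_{x\ne y}\rho_{xy}$.
\end{definition}

Conductances can be rescaled, so $D(\rho)$ is the infimum, over all networks, of the quotient of the largest and smallest ratios $R_{xy}/\rho_{xy}$. By (R3), allowing additional vertices does not change $D(\rho)$.

\section{Main Results}\label{sec:results}

\subsection{The sample Fr\'echet mean and the mean resistance}

Let $R^{(1)},\dots,R^{(N)}$ be the resistance matrices of $N$ networks on $[n]$. Their \emph{mean resistance} is the metric
\[
\hR=\frac1N\sum_{k=1}^NR^{(k)}.
\]
Write $\|R\|^2=\sum_{x<y}R_{xy}^2$. For the resistance distance, the Fr\'echet function at a network with resistance $R$ is
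\[
\frac1N\sum_{k=1}^N\|R-R^{(k)}\|^2=\|R-\hR\|^2+\frac1N\sum_{k=1}^N\|\hR-R^{(k)}\|^2 .
\]
A Fr\'echet mean is thus a least squares fit to $\hR$. The number $D(\hR)$ limits the relative accuracy of this fit, and of every other.

\subsection{The mean resistance of two paths}

\begin{theorem}\label{thm:lower}
For all $n\ge4$ and $N\ge2$ there is a sample of size $N$, made of copies of two paths on $[n]$, such that
\[
D(\hR)\ge c\,\frac{\sqrt n}{\log^2n}.
\]
\end{theorem}

\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
We first show that every resistance metric can be coloured with two colours so that monochromatic pieces are small. We then show that a square admits no such colouring. An \emph{$s$-chain} is a sequence of vertices in which consecutive terms are at distance at most $s$.

\begin{lemma}\label{lem:colour}
Let $R$ be the resistance of a network on $[n]$, and let $s>0$. The vertices can be coloured with two colours so that the endpoints $x,z$ of every monochromatic $s$-chain for $R$ satisfy
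\[
R_{xz}\le864\,s\log^2n .
\]
\end{lemma}
\begin{proof}
See Section~\ref{sec:colour}.
\end{proof}

Call two sites of the board $\{0,\dots,q-1\}^2$ \emph{neighbours} if each of their coordinates differs by at most one. Call them \emph{opposite} if one coordinate differs by $q-1$. By the Hex theorem \cite{gale}, every two-colouring of the board contains a monochromatic sequence of successive neighbours whose endpoints are opposite.

\begin{lemma}\label{lem:square}
Let $\rho$ be a metric on $[n]$, and assign a vertex to each site of the board. Suppose that neighbours receive vertices at distance at most $s$, and opposite sites receive vertices at distance at least $S$. Then
\[
D(\rho)\ge\frac{S}{864\,s\log^2n}.
\]
\end{lemma}
\begin{proof}
Suppose that $\rho/D\le R\le\rho$. Colour the vertices by Lemma~\ref{lem:colour}, and give each site the colour of its vertex. Since $R\le\rho$, the Hex theorem gives a monochromatic $s$-chain for $R$ whose endpoints satisfy $\rho_{xz}\ge S$. Hence $S/D\le R_{xz}\le864\,s\log^2n$.
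\end{proof}

Now let $q=\lfloor\sqrt n\rfloor$ and identify $q^2$ of the vertices with the board. The first path reads the board by rows and the second by columns: they place $(i,j)$ at positions $qi+j$ and $qj+i$ respectively. Both visit the remaining vertices last. Take $\lceil N/2\rceil$ copies of the first and $\lfloor N/2\rfloor$ copies of the second, so that each makes up at least a third of the sample.

On a path, the resistance is the difference of positions. Neighbours are within $q+1$ on both paths. Opposite sites are at least $q(q-1)-(q-1)=(q-1)^2$ apart on one of them. Lemma~\ref{lem:square} applies to $\hR$ with $s=q+1$ and $S=(q-1)^2/3$, which proves the theorem. \qed

\begin{remark}
Networks with communities give the same bound. Let $n=q^2$. In the first network, make each row a clique and join $(i,j)$ to $(i+1,j)$. Two vertices in rows $i$ and $i'$ have resistance at least $|i-i'|/q$, as one sees by shorting each row. They have resistance at most $(|i-i'|+2)/q$, as one sees by spreading a unit flow evenly over the columns. Let the second network be the transpose of the first. Lemma~\ref{lem:square} then applies to their mean resistance with $s=3/q$ and $S=(q-1)/(2q)$.
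\end{remark}

\begin{remark}
The failure is also visible in the least squares sense. In any network, put $\gamma(x,y)=(R_{x_1x}+R_{x_1y}-R_{xy})/2$. The random walk from $x$ reaches $y$ before $x_1$ with probability $\gamma(x,y)/\gamma(y,y)$. The Markov property therefore gives
\[
\gamma(x_2,x_3)\,\gamma(x_3,x_4)\le\gamma(x_2,x_4)\,\gamma(x_3,x_3).
\]
Take the two paths above with $N=2$ and $n=q^2$, and let $x_1,\dots,x_4$ be the corners of the board in cyclic order. Then $2\hR/n$ tends to $1$ along the sides and to $2$ along the diagonals, so the inequality would read $1\le0$. By continuity there is $\varepsilon>0$ with the following property for large $q$. For every network, any four vertices taken from the four corner blocks of side $\lceil\varepsilon q\rceil$ include a pair with $|R_{xy}-\hR_{xy}|\ge\varepsilon n$. Counting quadruples gives at least $\varepsilon^4n^2$ such pairs, so $\|R-\hR\|\ge\varepsilon^3\|\hR\|$.
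\end{remark}

\subsection{The mean resistance of an arbitrary sample}

The exponent in Theorem~\ref{thm:lower} is the largest possible.

\begin{theorem}\label{thm:upper}
Every metric $\rho$ on $[n]$ with aspect ratio $\Phi$ satisfies
\[
D(\rho)\le C\sqrt n\,\log^8(n\Phi).
\]
In particular, every sample of simple networks on $[n]$, of any size, satisfies $D(\hR)\le C'\sqrt n\log^8n$ for an absolute constant $C'$.
\end{theorem}

\begin{remark}
The mean adjacency matrix does not achieve this bound. For the paths $1,2,\dots,n$ and $2,\dots,n,1$ we have $\hR_{12}=n/2$ and $\hR_{23}=1$. Their mean adjacency matrix has $R_{12}\le2$ and $R_{23}\ge2/3$, so its distortion is at least $n/6$.
\end{remark}

\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
The second assertion follows from the first, because $\hR$ has aspect ratio at most $n^2$. To prove the first, rescale so that the nonzero values of $\rho$ lie in $[1,\Phi]$, and put
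\[
\Lambda=\lceil\log_2(n\Phi)\rceil,\qquad J=\lfloor\log_2\Phi\rfloor+1\le\Lambda .
\]
We find a network adapted to $\rho^2$, draw it on a sequence of graphs of small degree, one for each scale, and wire these graphs together. The first step is a special case of the Kiefer--Wolfowitz theorem \cite{kiefer}.

\begin{lemma}\label{lem:design}
There is a network $w$ on $[n]$ whose resistance $R^w$ satisfies $R^w_{xy}\le\rho_{xy}^2$ for all $x,y$, and such that $\sum_{x<y}w_{xy}\rho_{xy}^2=n-1$.
\end{lemma}
\begin{proof}
Let $L_w$ be the Laplacian of $w$. Maximize $\det(L_w+\mathbf 1\mathbf 1^T/n)$ over the simplex $\{w\ge0:\sum w_{xy}\rho_{xy}^2=n-1\}$. The maximum is positive, so the maximizer is connected. The derivative of the logarithm of the determinant with respect to $w_{xy}$ is $R^w_{xy}$. Hence there is a multiplier $\mu$ with $R^w_{xy}\le\mu\rho_{xy}^2$ for all pairs, with equality when $w_{xy}>0$. By (R2), $\mu=1$.
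\end{proof}

For the second step, a \emph{$\delta$-graph} is a finite connected simple graph whose edges are intervals of length $\delta$. Points inside edges are points of the graph, and distances are measured along paths. A single point is allowed. A \emph{projection} is a continuous surjection between two such graphs that maps each edge either to a point or isometrically into an edge. Projections are $1$-Lipschitz.

\begin{lemma}\label{lem:tower}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $w$ be as in Lemma~\ref{lem:design}, and put
\[
\delta_j=c_12^j/\Lambda^4,\qquad\Delta=10\Lambda^2,\qquad K=80\Lambda^2\sqrt n .
\]
There are $\delta_j$-graphs $(\Gamma_j,d_j)$ for $0\le j\le J$, projections $p_j:\Gamma_j\to\Gamma_{j+1}$, and maps $\pi_j:[n]\to\Gamma_j$ with $\pi_{j+1}=p_j\circ\pi_j$, such that
\begin{enumerate}
\item[(i)] $\Gamma_J$ is a point, and every vertex of every $\Gamma_j$ has degree at most $\Delta$;
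\item[(ii)] if $\rho_{xy}\ge2^j$, then $d_j(\pi_jx,\pi_jy)\ge\delta_j$;
\item[(iii)] $\sum_{x<y}w_{xy}\,d_0(\pi_0x,\pi_0y)^2<K^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sec:tower}.
\end{proof}

It remains to turn these graphs into a circuit and to estimate its resistances.

\medskip\noindent\emph{The layers.}
For each pair $x<y$, choose a shortest path $P_{xy}$ from $\pi_0x$ to $\pi_0y$. Define on $\Gamma_0$ the density
\[
\omega_0=\kappa+\sum_{x<y}w_{xy}\,d_0(\pi_0x,\pi_0y)\,\mathbf 1_{P_{xy}} .
\]
By (iii), we can choose the constant $\kappa>0$ so that $\int\omega_0\le K^2$. Outside a finite subset of $\Gamma_{j+1}$, define
\[
\omega_{j+1}(v)=\sum_{u\in p_j^{-1}(v)}\omega_j(u).
\]
Each $\omega_j$ is positive and piecewise constant, and $\int\omega_j\le K^2$.

For a continuous piecewise linear function $f$ on $\Gamma_j$, let $Q_j(f)=\int|f'|^2\omega_j$. A change of variables on each edge gives
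\begin{equation}\label{eq:pullback}
Q_j(f\circ p_j)=Q_{j+1}(f)\qquad\text{for $f$ defined on $\Gamma_{j+1}$}.
\end{equation}
The Cauchy--Schwarz inequality along each $P_{xy}$ gives $\cE_w(f\circ\pi_0)\le Q_0(f)$. With \eqref{eq:pullback} this yields $\cE_w(f\circ\pi_j)\le Q_j(f)$. By \eqref{eq:dirichlet} and Lemma~\ref{lem:design},
\begin{equation}\label{eq:layer}
\big(f(\pi_jx)-f(\pi_jy)\big)^2\le\rho_{xy}^2\,Q_j(f).
\end{equation}

Put $\tau_j=\delta_j/K$. \emph{Layer $j$} is the graph $\Gamma_j$, made of wire with resistance $1/(\tau_j\omega_j)$ per unit length. Its energy is $\tau_jQ_j$. Let $\lambda_j$ be the shortest path metric on $\Gamma_j$ in which the length of a piece of wire is its resistance.

We need two properties of $\lambda_j$. First, $p_j$ is $1$-Lipschitz from $\lambda_j$ to $\lambda_{j+1}$. Indeed, $\tau_{j+1}\ge\tau_j$, and $\omega_{j+1}\circ p_j\ge\omega_j$ on every edge that is not collapsed. Second, along a simple path $P$ of ordinary length $a$ we have $a^2\le\int_P\omega_j\int_P\omega_j^{-1}\le K^2\int_P\omega_j^{-1}$. Therefore
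\begin{equation}\label{eq:far}
d_j(u,v)\ge\delta_j\quad\Longrightarrow\quad\lambda_j(u,v)\ge\frac{\delta_j^2}{K^2\tau_j}=\tau_j .
\end{equation}

\medskip\noindent\emph{The circuit.}
Take the disjoint union of the layers. For each $j<J$, choose a maximal set $Z_j\subset\Gamma_j$ of points at mutual $\lambda_j$-distance at least $\tau_j$. Join each $v\in Z_j$ to $p_jv$ by a resistor of resistance $\tau_j$, which we call a \emph{link}.

The sets $Z_j$ are finite and the densities are piecewise constant. Cutting the wires at finitely many points therefore gives an ordinary finite network. Let $R$ be its resistance, and put $R_{xy}=R(\pi_0x,\pi_0y)$. The map $\pi_0$ is injective by (ii). By (R3), $(R_{xy})$ is the resistance of a network on $[n]$.

\medskip\noindent\emph{The resistances are not too large.}
Let $u\in\Gamma_j$ with $j<J$, and choose $v\in Z_j$ with $\lambda_j(u,v)<\tau_j$. The route $u\to v\to p_jv\to p_ju$ shows that $R(u,p_ju)\le3\tau_j$. Since $\tau_{j+1}=2\tau_j$, summation gives
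\[
R(\pi_0x,\pi_jx)\le3\tau_j\qquad(0\le j\le J).
\]
Given $x\ne y$, let $j\le J$ be the largest index with $\tau_j\le\rho_{xy}$. It exists because $\tau_0\le1$. If $j=J$, then $\pi_jx=\pi_jy$. Otherwise $\tau_j>\rho_{xy}/2$, and \eqref{eq:layer} shows that the resistance between $\pi_jx$ and $\pi_jy$ in layer $j$ alone is at most $\rho_{xy}^2/\tau_j\le2\rho_{xy}$. In both cases (R1) gives
\begin{equation}\label{eq:up}
R_{xy}\le8\rho_{xy}.
\end{equation}

\medskip\noindent\emph{The resistances are not too small.}
Now let $j<J$ be the index with $2^j\le\rho_{xy}<2^{j+1}$. Define a function $f$ on the circuit through its restrictions $f_i$ to the layers:
\[
f_j(v)=\Big(1-\frac{2\lambda_j(\pi_jx,v)}{\tau_j}\Big)_+,\qquad
f_i=f_{i+1}\circ p_i\quad(i<j),\qquad f_i=0\quad(i>j).
\]
By (ii) and \eqref{eq:far}, $f(\pi_0x)=1$ and $f(\pi_0y)=0$.

The set $B=\{f_j>0\}$ is an open $\lambda_j$-ball of radius $\tau_j/2$. It contains at most one point of $Z_j$ and, by \eqref{eq:far}, at most one vertex of $\Gamma_j$. It is thus an interval or a star, and its total $\lambda_j$-length is at most $\Delta\tau_j/2$. The energy of $f$ has three parts.
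\begin{itemize}
\item Layer $j$ contributes at most $(2/\tau_j)^2\,\Delta\tau_j/2=2\Delta/\tau_j$.
\item By \eqref{eq:pullback}, layer $i<j$ contributes $2^{i-j}$ times as much as layer $j$. The layers $i>j$ contribute nothing.
\item The two ends of a link have the same value unless the link starts in $Z_j\cap B$. The links therefore contribute at most $1/\tau_j$.
\end{itemize}
The total is at most $5\Delta/\tau_j$. By \eqref{eq:dirichlet},
\begin{equation}\label{eq:down}
R_{xy}\ge\frac{\tau_j}{5\Delta}\ge\frac{c_1\rho_{xy}}{10\,\Delta K\Lambda^4}=\frac{c_1\rho_{xy}}{8000\,\Lambda^8\sqrt n}.
\end{equation}
Inequalities \eqref{eq:up} and \eqref{eq:down} prove the theorem. \qed

\subsection{The mean resistance of random paths}

The two paths of Theorem~\ref{thm:lower} need not be chosen with care: almost every pair gives the same exponent.

\begin{theorem}\label{thm:random}
Fix $N\ge2$, and let the sample consist of $N$ independent uniformly random paths on $[n]$. There are constants $c_N,C_N>0$ such that, with probability tending to one as $n\to\infty$,
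\[
c_N\,\frac{n^{1/N}}{(\log n)^{2+1/N}}\le D(\hR)\le C_N\,n^{1/N}.
\]
\end{theorem}

\begin{proof}
For the lower bound, place the vertices at independent uniform points of $[0,1]^N$, and let path $k$ order them by their $k$th coordinates. Let $q=\lfloor(n/(4\log n))^{1/N}\rfloor$. Divide the cube into $q$ equal slabs in each direction, and hence into $q^N$ cells. Each cell is empty with probability at most $n^{-4}$. Since $n/q\ge\sqrt n$, Chernoff's bound shows that, with probability tending to one, no cell is empty and every slab contains between $n/(2q)$ and $2n/q$ vertices.

Assign to the site $(i,j)$ a vertex in the cell $(i,j,0,\dots,0)$. In each direction, neighbours lie in equal or adjacent slabs, so their mean resistance is at most $4n/q$. Opposite sites are separated by $q-2$ slabs in one direction, so their mean resistance is at least $n/(4N)$ once $q\ge4$. Lemma~\ref{lem:square} gives the lower bound.

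For the upper bound, let $s_0=n^{1-1/N}/(8N)$ and $m=\lceil\log_2n\rceil$. Fix a sequence of $m+1$ distinct vertices, and expose their positions one vertex at a time. If the sequence is an $s_0$-chain for $\hR$, each vertex is within $Ns_0$ of its predecessor on every path. For large $n$, the conditional probability of this at each step is at most
\[
\Big(\frac{2Ns_0}{n-m}\Big)^N\le\frac{2^{-N}}{n}.
\]
The expected number of such chains is at most $n2^{-Nm}\le1/n$. Suppose that there are none.

Let $u_{xy}$ be the least $s$ for which an $s$-chain joins $x$ to $y$. Then $u$ is an ultrametric and $u\le\hR$. A finite ultrametric is the distance between the leaves of a weighted tree, so $u$ is the resistance of a network on $[n]$ by (R1) and (R3). If $u_{xy}\le s_0$, a $u_{xy}$-chain of distinct vertices from $x$ to $y$ has fewer than $m$ steps, and $\hR_{xy}\le m\,u_{xy}$. Otherwise $\hR_{xy}\le n\le8Nn^{1/N}u_{xy}$. Hence $D(\hR)\le\max(m,8Nn^{1/N})$.
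\end{proof}

\section{Discussion of our results}\label{sec:discussion}

The question in \cite{meyer24} is which distance makes the mean network faithful to the sample. For effective resistances, our results give a limit that no choice of distance can overcome. If the networks arrange the vertices in two unrelated ways, every network can miss the averaged resistances by a factor close to $\sqrt n$. Theorem~\ref{thm:upper} shows that no sample of simple networks is worse by more than a logarithmic factor. For such data, the matrix $\hR$ holds information that is lost when it is converted back into a network.

The exponents $1/2$ and $1/N$ are sharp, but the powers of the logarithm in our upper and lower bounds do not match. At least one logarithm is necessary in Lemma~\ref{lem:colour}, because opposite sites of the square lattice are at resistance of order $\log n$.

Theorem~\ref{thm:upper} is an existence result. Its network is weighted, the auxiliary circuit has superpolynomial size, and we do not claim that the least squares Fr\'echet mean attains the bound. We do not know whether $D(\rho)=O(\sqrt n)$ for every metric on $n$ points.

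\section{Additional proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:colour}}\label{sec:colour}

Let $\eta$ be the Gaussian free field of the network: $\eta_1=0$, and the density of $\eta$ is proportional to $\exp(-\cE_w(\eta)/2)$. We use two standard properties \cite{lyons}. First, $\E(\eta_u-\eta_v)^2=R_{uv}$. Second, fix $x$ and put $\phi=\eta-\eta_x$. Given the values of $\phi$ on a set containing $x$, its conditional mean is the harmonic extension of these values. At each vertex, this is a convex combination of the given values, with weights that depend only on the set.

Put $b=\sqrt{6s\log n}$, and colour each vertex $v$ by the parity of $\lfloor\eta_v/b\rfloor$. Let $A$ be the event that $|\eta_u-\eta_v|<b$ for all pairs with $R_{uv}\le s$. The Gaussian tail bound gives
\begin{equation}\label{eq:A}
\pr(A^c)\le\binom n2e^{-b^2/(2s)}=\binom n2n^{-3}.
\end{equation}
Let $A_{xz}$ be the event that $A$ holds and a monochromatic $s$-chain joins $x$ to $z$. On this event, the integers $\lfloor\eta_v/b\rfloor$ along the chain have the same parity and change by at most one at each step. They are therefore equal, so $|\phi_v|<b$ along the chain. We claim that
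\begin{equation}\label{eq:claim}
\pr(A_{xz})\le2\exp\Big(-\frac{R_{xz}}{48b^2}\Big).
\end{equation}

Reveal the values of $\phi$ one at a time, starting from $\phi_x=0$. At each step, reveal the smallest unrevealed vertex $v$ for which some revealed vertex $u$ has $R_{uv}\le s$ and $|\phi_u|<b$. Stop when there is no such $v$, or as soon as a revealed value exceeds $2b$ in absolute value. Let $T\le n-1$ be the number of steps, and let $\mathcal F_t$ be the information available after $t$ steps. Each choice depends only on values already revealed. The conditional law of $\phi$ given $\mathcal F_t$ is therefore the same as if the revealed set had been fixed in advance. Put
\[
X_t=\E[\phi_z\mid\mathcal F_t],\qquad V_t=R_{xz}-\Var(\phi_z\mid\mathcal F_t),
\]
so that $X_0=V_0=0$.

Suppose that $t<T$, and let $v,u$ be as in the next step. Since $X_t$ is a convex combination of revealed values, $|X_t|\le2b$. Moreover,
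\[
X_{t+1}-X_t=h\,\big(\phi_v-\E[\phi_v\mid\mathcal F_t]\big),
\]
where $h\in[0,1]$ is the weight of $v$ in the convex combination that defines $X_{t+1}$. Given $\mathcal F_t$, this increment is a centred Gaussian variable. Its variance is $\sigma^2=V_{t+1}-V_t$, which is $\mathcal F_t$-measurable, and
\[
\sigma^2\le\Var(\phi_v\mid\mathcal F_t)\le R_{uv}\le s\le b^2 .
\]

Let $\psi(a)=1+\cos(a/(2b))$, a nonnegative function. For $|a|\le2b$ we have $\cos(a/(2b))\ge1/2$, and hence $\cos(a/(2b))\ge\psi(a)/3$. Using $1-e^{-r}\ge r/2$ on $[0,1]$, we obtain
\[
\E[\psi(X_{t+1})\mid\mathcal F_t]
=1+e^{-\sigma^2/(8b^2)}\cos\frac{X_t}{2b}
\le\psi(X_t)\Big(1-\frac{\sigma^2}{48b^2}\Big).
\]
Thus $\psi(X_t)\exp(V_t/(48b^2))$, stopped at $T$, is a nonnegative supermartingale with initial value $2$.

On $A_{xz}$, no revealed value exceeds $2b$ in absolute value, so the exploration reveals the whole chain. Then $V_T=R_{xz}$ and $\psi(X_T)=\psi(\phi_z)\ge1$. Markov's inequality proves \eqref{eq:claim}.

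If $R_{xz}>864\,s\log^2n=144\,b^2\log n$, the bound in \eqref{eq:claim} is less than $2n^{-3}$. Together with \eqref{eq:A}, this shows that the colouring fails with probability at most $3\binom n2n^{-3}<1$. \qed

\subsection{Proof of Lemma~\ref{lem:tower}}\label{sec:tower}

We build the graphs from the coarsest scale to the finest, adding one coordinate at a time. The coordinates come from the random partitions of \cite{ckr,frt}. Write $H_n=\sum_{k\le n}1/k$, and let $B(x,r)$ denote the closed $\rho$-ball.

\begin{lemma}\label{lem:padded}
Let $0<\delta\le\ell$ and $\varepsilon=16H_n\delta/\ell$. There is a random function $g:[n]\to[0,\delta]$, which is $1$-Lipschitz for $\rho$, such that
\begin{enumerate}
\item[(a)] if $\rho_{xy}\le\delta$, then $g(x)=g(y)\in\{0,\delta\}$ with probability at least $1-\varepsilon$;
\item[(b)] if $\rho_{xy}\ge\ell$, then $\{g(x),g(y)\}=\{0,\delta\}$ with probability at least $1/2-\varepsilon$.
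\end{enumerate}
\end{lemma}
\begin{proof}
Choose $t$ uniformly in $(\ell/4,\ell/2)$ and, independently, a uniform ordering of $[n]$. Assign each point to the first point of the ordering within distance $t$ of it. This partitions $[n]$ into clusters of diameter less than $\ell$.

If $B(x,2\delta)$ meets two clusters, then the first point $z$ with $\rho_{xz}\le t+2\delta$ must satisfy $\rho_{xz}>t-2\delta$. Let $z$ be the $k$th nearest point to $x$. The event $|t-\rho_{xz}|\le2\delta$ has probability at most $16\delta/\ell$. Independently, $z$ precedes the $k-1$ nearer points with probability $1/k$. Summing over $k$, the ball $B(x,2\delta)$ lies in one cluster with probability at least $1-\varepsilon$.

Select each cluster independently with probability $1/2$, let $U$ be the union of the selected clusters, and put $g=\min(\delta,\rho(\cdot,U))$, with $\rho(\cdot,\emptyset)=\infty$. Suppose that $B(x,2\delta)$ lies in one cluster. Then $g$ equals $0$ on $B(x,\delta)$ if this cluster is selected, and equals $\delta$ there if it is not. This proves (a). In (b), the balls around $x$ and $y$ each lie in one cluster with probability at least $1-2\varepsilon$. These two clusters are distinct, and exactly one of them is selected with probability $1/2$.
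\end{proof}

Adding a coordinate to a $\delta$-graph $(\Gamma,d)$ produces $\Gamma\times[0,\delta]$, which has one square over each edge of $\Gamma$. We return to dimension one by pushing it onto
\[
\Gamma^+=\big(\Gamma\times\{0,\delta\}\big)\cup\big(V(\Gamma)\times[0,\delta]\big),
\]
where $V(\Gamma)$ is the vertex set. This is again a $\delta$-graph, and we write $d^+$ for its metric. Its degrees exceed those of $\Gamma$ by one, and forgetting the second coordinate is a projection $\Gamma^+\to\Gamma$.

\begin{lemma}\label{lem:retract}
There is a random map $r:\Gamma\times[0,\delta]\to\Gamma^+$ that fixes $\Gamma^+$, sends each square to its own boundary, and has the following properties for all $\xi=(u,a)$ and $\xi'=(u',a')$.
\begin{enumerate}
\item[(a)] We always have $d^+(r\xi,r\xi')\le d(u,u')+4\delta$.
\item[(b)] If $t>0$ and $d(u,u')+|a-a'|\le t$, then
\[
\E\,d^+(r\xi,r\xi')^2\le C_0\,t^2\log(2+\delta/t),
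\]
where $C_0\ge1$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\Gamma$ is a point, take the identity. Otherwise identify each square with $[0,\delta]^2$, and choose in it a uniform point $\zeta\in[\delta/4,3\delta/4]^2$. Let $r$ be the radial projection from $\zeta$ onto the boundary of the square, with $r\zeta$ an arbitrary corner. These maps fix the boundaries, so they agree on common sides.

The points $r\xi$ and $(u,0)$ lie on the boundary of one square, so they are within $2\delta$ in $\Gamma^+$. The same holds for $r\xi'$ and $(u',0)$. This proves (a), and also (b) when $t\ge\delta$.

Let $t<\delta$, and suppose first that $\xi$ and $\xi'$ lie in one square, at Euclidean distance at most $t$. They subtend at $\zeta$ an angle at most $\pi\min(1,t/|\xi-\zeta|)$. The centre $\zeta$ is at least $\delta/4$ from every side and at most $\sqrt2\,\delta$ from every boundary point. An angle $\theta$ therefore subtends a boundary arc of length at most $8\delta\theta$. Since the density of $\zeta$ is $4/\delta^2$,
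\[
\E\,d^+(r\xi,r\xi')^2\le C\int_{|\zeta-\xi|\le2\delta}\min\Big(1,\frac{t^2}{|\zeta-\xi|^2}\Big)\,d\zeta
=C\pi t^2\Big(1+2\log\frac{2\delta}t\Big).
\]
In the remaining case, a shortest path from $u$ to $u'$ contains exactly one vertex $o$, because $t<\delta$. Apply the last bound to the pairs $\xi,(o,a)$ and $(o,a),\xi'$, and use the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tower}]
Put $c_1=1/(512C_0)$ and $M=8\Lambda J\le8\Lambda^2$. We apply Lemma~\ref{lem:padded} with $\ell=2^j$ and $\delta=\delta_j$. Since $H_n\le2\Lambda$, we have $\varepsilon\le32c_1/\Lambda^3$, and so
\begin{equation}\label{eq:eps}
\varepsilon\le\tfrac14,\qquad 2C_0\Lambda\varepsilon\le1/M .
\end{equation}

\emph{The construction.}
We maintain a graph $\Gamma$ and a map $\pi:[n]\to\Gamma$, starting from the single point $\Gamma_J$. The stages are $j=J-1,\dots,0$. Stage $j$ begins by bisecting every edge, which makes $\Gamma$ a $\delta_j$-graph. It then repeats the following step $8\Lambda$ times.
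\begin{quote}
Using fresh independent randomness, draw $g$ from Lemma~\ref{lem:padded} and $r$ from Lemma~\ref{lem:retract}. Replace $\Gamma$ by $\Gamma^+$, and replace $\pi(x)$ by $r(\pi(x),g(x))$ for every $x$.
\end{quote}
Let $\Gamma_j$ be the graph at the end of stage $j$, and let $p_j$ be the composition of the projections $\Gamma^+\to\Gamma$ of that stage. Let $\pi_0$ be the final map. The other maps are obtained by projecting it: $\pi_{j+1}=p_j\circ\pi_j$.

\emph{Property (i).}
Bisection creates vertices of degree two, and each of the $M$ steps raises degrees by one. All degrees are therefore at most $M+2\le\Delta$.

\emph{Property (ii).}
Suppose that before some step $\pi(x)$ lies in a closed subgraph of $\Gamma$. After the step it lies in the preimage of this subgraph in $\Gamma^+$, because $r$ fixes $\Gamma^+$ and maps each square into itself. The preimage is again a closed subgraph, and it remains one after bisection.

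Now suppose that some step of stage $j$ has $\{g(x),g(y)\}=\{0,\delta_j\}$. This step places $x$ and $y$ in the two copies of $\Gamma$ inside $\Gamma^+$, which are closed subgraphs at distance $\delta_j$. By the preceding paragraph, the final points $\pi_0x$ and $\pi_0y$ still project into these two copies. The projection from $\Gamma_0$ to this $\Gamma^+$ factors through $\Gamma_j$. Projections are $1$-Lipschitz, so $d_j(\pi_jx,\pi_jy)\ge\delta_j$.

If $\rho_{xy}\ge2^j$, each step of stage $j$ has this property independently, with probability at least $1/4$. Since $(3/4)^8<1/8$ and $n,J\le2^\Lambda$, property (ii) fails with probability at most
\[
J\binom n2\Big(\frac34\Big)^{8\Lambda}<\frac12 .
\]

\emph{Property (iii).}
Fix $x\ne y$. Let $Y$ and $Y^+$ be the distances between their images before and after a step of stage $j$, and condition on the earlier steps.

If $\rho_{xy}>\delta_j$, Lemma~\ref{lem:retract}(a) gives $Y^+\le Y+4\rho_{xy}$. Suppose instead that $\rho_{xy}\le\delta_j$. With probability at least $1-\varepsilon$, we have $g(x)=g(y)\in\{0,\delta_j\}$. Both points then go to the same copy of $\Gamma$, and $Y^+=Y$. For every other outcome of $g$, apply Lemma~\ref{lem:retract}(b) with $t=Y+\rho_{xy}$. Here $t\ge1$ and $\delta_j\le\Phi$, so $\log(2+\delta_j/t)\le2\Lambda$. In both cases, \eqref{eq:eps} gives
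\[
\E\big[(Y^+)^2\mid\text{earlier steps}\big]
\le(1+2C_0\Lambda\varepsilon)(Y+4\rho_{xy})^2
\le\Big(1+\frac1M\Big)(Y+4\rho_{xy})^2 .
\]
By Minkowski's inequality,
\[
\|Y^+\|_{L^2}\le\Big(1+\frac1M\Big)^{1/2}\big(\|Y\|_{L^2}+4\rho_{xy}\big).
\]
The distance is initially zero, and bisection does not change it. After $M$ steps we obtain
\[
\E\,d_0(\pi_0x,\pi_0y)^2\le\big(4\sqrt e\,M\rho_{xy}\big)^2\le49M^2\rho_{xy}^2 .
\]
By Lemma~\ref{lem:design}, the sum in (iii) has expectation at most $49M^2n$. Since $K^2\ge100M^2n$, Markov's inequality shows that (iii) fails with probability less than $1/2$.

Properties (i), (ii) and (iii) therefore hold together with positive probability.
\end{proof}

\end{document}
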